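# EXACT CONTROLLABILITY OF A PROPAGATING GRAPH TO POSITIVE PERIODIC $C^1$ PROFILES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an initially flat periodic graph over $\mathbb R^d$ whose normal velocity depends only on the horizontal position and serves as the control. Deckelnick, Elliott, and Styles proved approximate controllability in the $(H^1)'$-norm for $d=1$. We show, for every $d$, that each positive periodic $C^1$ profile is attained exactly, using an almost everywhere continuous speed for which the viscosity solution is unique. The statement is false for Lipschitz profiles and false if the speed must be continuous. For speeds that are constant on convex polyhedral cells of diameter at most $h$, we prove that a positive periodic target with concave modulus of continuity $\omega$ is attained up to an error $\omega(h)$ in the maximum norm.

**Key words.** eikonal equation, Hamilton–Jacobi equation, exact controllability, approximate controllability, discontinuous speed

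**AMS subject classifications.** 93B05, 49L25, 35F21

## 1. Introduction

Let $\Gamma(t)\subset\mathbb R^{d+1}$ be a front which starts from a horizontal plane and moves with a positive normal velocity $a$ depending only on the horizontal variable. Its height $y$ solves

$$y_t=a(x)\sqrt{1+|\nabla y|^2}\quad\text{in }\mathbb R^d\times(0,T),\qquad y(\cdot,0)=0. \tag{1.1}$$

Motions of this kind model etching [4], with $a$ the etch rate. We ask which profiles $f$ can be produced at a given time $T$ by a suitable choice of $a$. We work with periodic functions, with period cell $I=[-1,1]^d$, and write $y_a$ for the solution.

The question was raised by Deckelnick, Elliott, and Styles [10]. They take $d=1$, a partition of $I$ into intervals of length at most $h$, and the set $K_\beta$ of piecewise constant speeds with values in $(0,\beta]$. For positive $f\in C^0(I)$ and $\beta>\max f/T$ they prove [10, Theorem 3.2]

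$$\inf_{a\in K_\beta}\|y_a(\cdot,T)-f\|_{(H^1)'}\le\big(\sqrt2\,\beta T+\|f\|_{L^2(I)}\big)\,h. \tag{1.2}$$

We know of no later improvement of (1.2). Reachable sets of Hamilton–Jacobi equations have since been characterized when the control is the initial datum [7, 11], but in that problem the Hamiltonian is fixed.

Our main result, Theorem 3.5, is that the error can be removed altogether for regular targets. In any dimension, for each positive periodic $f\in C^1$ there is a speed $a$ such that (1.1) has a unique viscosity solution and

$$y_a(\cdot,T)=f,\qquad \frac{f}{T\sqrt{1+|\nabla f|^2}}\le a\le\frac fT .$$

This speed is continuous outside countably many Lipschitz hypersurfaces. Discontinuities cannot be avoided: for $d=1$ no continuous speed produces $2+\sin\pi x$. Nor can $C^1$ be weakened to Lipschitz continuity.

We then return to piecewise constant speeds, on an arbitrary partition into convex polytopes of diameter at most $h$. For positive periodic $f$ with concave modulus of continuity $\omega$, and $\beta\ge\max f/T$, Theorem 4.3 gives

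$$\inf_{a\in K_\beta}\|y_a(\cdot,T)-f\|_{L^\infty}\le\omega(h).$$

On shape regular partitions, which include all one-dimensional ones, it also improves the order in (1.2) to $h\,\omega(h)$. For $d=1$ and uniform partitions, both orders are optimal in the worst case over such targets. For Lipschitz targets the maximum norm estimate holds with speeds bounded below independently of the partition.

Several of our tools come from earlier work. Obtaining a coefficient as a fixed point of the equation evaluated at the final time is a device from parabolic inverse problems; see Rundell [14] and also Hu and Yin [12]. The representation formula in section 2 is a form of the Maupertuis–Jacobi principle. Descriptions of extremal solutions through the envelopes of a discontinuous coefficient go back to Soravia [15]. That a one-sided cone condition on the speed yields uniqueness is an idea of Deckelnick and Elliott [8, 9], and the matching of cell averages by a topological argument is taken from [10].

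The main difficulty is that (1.1) does not smooth, so that a limit of approximate controls might oscillate and destroy uniqueness. We show that the controls given by our fixed point problem satisfy a cone condition in the limit, with axis $\nabla f$.

Section 2 treats the state equation. Exact controllability is proved in section 3, and section 4 deals with piecewise constant speeds.

## 2. Formulation and well-posedness

### 2.1. Mathematical setting

Periodic means 2-periodic in each space variable. A *speed* is a periodic Borel function $a:\mathbb R^d\to[\alpha,\beta]$ for some $0<\alpha\le\beta<\infty$. We write $a^*$ and $a_*$ for its upper and lower semicontinuous envelopes. As in [10], solutions are understood in the sense of Ishii [13].

**Definition 2.1.** *A periodic function $y\in C^0(\mathbb R^d\times[0,T])$ with $y(\cdot,0)=0$ is a viscosity solution of (1.1) if, for every smooth $\zeta$,*

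$$\zeta_t\le a^*\sqrt{1+|\nabla\zeta|^2}\qquad\Big(\text{respectively, }\ \zeta_t\ge a_*\sqrt{1+|\nabla\zeta|^2}\Big)$$

*at each local maximum (respectively, minimum) of $y-\zeta$ in $\mathbb R^d\times(0,T)$. The speed $a$ is admissible if there is exactly one viscosity solution, which is then denoted by $y_a$.*

It is standard that the inequalities extend to $t=T$. The uniqueness requirement is essential. If $a$ takes a very small value on one dense set and a very large value on another, then $tf(x)/T$ is a viscosity solution for a given positive periodic Lipschitz function $f$, but it is one of many.

We use two classical facts.

- **(F1)** For a Lipschitz speed, a continuous periodic subsolution lies below a continuous periodic supersolution with the same initial values [1, Chapter II].
- **(F2)** If $u$ is Lipschitz, $\psi\in C^1$, and $u-\psi$ has a local minimum at $x$, then $\nabla\psi(x)$ lies in the convex hull of the limits of $\nabla u(x_j)$ along points of differentiability $x_j\to x$ [6, Proposition 2.3.2 and Theorem 2.5.1].

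### 2.2. A representation formula

For $c\ge0$ put $n_c[a]:=\sqrt{(c^2/a^2-1)^+}$. This function is nonincreasing in $a$, and

$$n_q[a]\le\frac qc\,n_c[a]\qquad\text{for }0\le q\le c,\ c>0. \tag{2.1}$$

A *ray* for $a$ is a pair $(c,\gamma)$ consisting of a Lipschitz path $\gamma$ in $\mathbb R^d$, possibly constant, and a *level* $c$ with $0\le c\le a(\gamma(0))$. Its *value* at time $t$ is $ct-\int_\gamma n_c[a]$, the integral being taken with respect to arc length. For $t\ge0$ we set

$$Y_a(x,t):=\sup\Big\{ct-\int_\gamma n_c[a]\ \Big|\ (c,\gamma)\text{ is a ray for }a\text{ ending at }x\Big\}. \tag{2.2}$$

A ray remains a ray when it is prolonged or when a final piece is removed. One-sided time derivatives are denoted by $\partial_t^\pm$.

**Lemma 2.2.** *Let $a,\tilde a$ be speeds with values in $[\alpha,\beta]$.*

(a) *We have $a(x)t\le Y_a(x,t)\le\beta t$ and $Y_{\lambda a}(x,t)=Y_a(x,\lambda t)$ for $\lambda>0$. If $a\le\tilde a$, then $Y_a\le Y_{\tilde a}$.*

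(b) *$Y_a$ is Lipschitz with constant $\beta$ in $t$ and $\sqrt{\beta^2/\alpha^2-1}$ in $x$. It is convex in $t$, so that $Y_a/t\le\partial_t^-Y_a\le\partial_t^+Y_a$. Moreover, $|Y_a-Y_{\tilde a}|\le(\beta t/\alpha)\sup|a-\tilde a|$.*

(c) *If $t>0$ and $Y_a(\cdot,t)$ is differentiable at $x$, then*
$$a_*(x)\sqrt{1+|\nabla Y_a(x,t)|^2}\le\partial_t^+Y_a(x,t).$$

*Proof.* Part (a) follows from (2.2), using a constant path for the lower bound.

In time, $Y_a$ is a supremum of affine functions with slopes in $[0,\beta]$. The Lipschitz bound in space follows by prolonging rays along segments. For the last claim in (b), apply (a) to $\tilde a\le\lambda a$ and $a\le\lambda\tilde a$, where $\lambda=1+\sup|a-\tilde a|/\alpha$.

For (c), take a maximizing sequence of rays whose levels converge to some $c$. Then $c$ is a subgradient of $Y_a(x,\cdot)$ at $t$, so $a(x)\le c\le\partial_t^+Y_a(x,t)$. Prolongation gives $Y_a(z,t)\ge Y_a(x,t)-\int_{[x,z]}n_c[a]$ for all $z$. Hence $|\nabla Y_a(x,t)|\le n_c[a_*](x)$, and (c) follows. □

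For speeds $a_k$ with values in $[\alpha,\beta]$ we use the relaxed limits of Barles and Perthame [2],

$$\overline a(x):=\limsup_{k\to\infty,\ z\to x}a_k(z),\qquad\underline a(x):=\liminf_{k\to\infty,\ z\to x}a_k(z),$$

where $z=x$ is allowed. They are upper and lower semicontinuous, respectively.

**Lemma 2.3.** *We have $Y_{\underline a}\le\liminf_kY_{a_k}\le\limsup_kY_{a_k}\le Y_{\overline a}$.*

*Proof.* Fix $(x,t)$ and $\theta\in(0,1)$. If $(c,\gamma)$ is a ray for $\underline a$, then $(\theta c,\gamma)$ is a ray for $a_k$ when $k$ is large. Also $\limsup_kn_{\theta c}[a_k]\le n_c[\underline a]$, and these functions are uniformly bounded. Fatou's lemma and $\theta\to1$ give the first inequality.

For the last one, pass to a subsequence realizing the upper limit. Choose rays $(c_k,\gamma_k)$ for $a_k$, parametrized by arc length and ending at $x$, with values at least $\max(0,Y_{a_k}(x,t)-1/k)$. Put $s_k:=\sup\{s\mid a_k(\gamma_k(s))\ge\theta c_k\}$. Beyond $s_k$ we have $n_{c_k}[a_k]\ge\sqrt{\theta^{-2}-1}$, so this part of the path has length at most $\beta t/\sqrt{\theta^{-2}-1}$.

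Restart the path at a parameter in $[s_k-1,s_k]$ at which $a_k\ge\theta c_k$, and lower the level to $\theta c_k$. This produces rays of bounded length and reduces the values by at most $(1-\theta)\beta t$. Parametrize these rays on $[0,1]$ with constant speed. Along a subsequence their levels and lengths converge and the paths converge uniformly. The limit is a ray for $\overline a$, and Fatou's lemma yields

$$Y_{\overline a}(x,t)\ge\limsup_kY_{a_k}(x,t)-(1-\theta)\beta t.$$

Now let $\theta\to1$. □

The next lemma follows nearly optimal rays backwards over a short distance.

**Lemma 2.4.** *Suppose in addition that $Y_{a_k}\to Y$ locally uniformly. Let $x\in\mathbb R^d$, $t>0$, and $c:=\partial_t^+Y(x,t)$.*

(a) *Let $\overline a<c$ on $\overline B_r(x)$. Along a subsequence there are numbers $c_k\to c$ and paths $\hat\gamma_k$ from $z_k$ to $x$, with $z_k\to z\in\partial B_r(x)$, such that $A:=\lim_k\int_{\hat\gamma_k}n_{c_k}[a_k]$ exists and*
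$$Y(z,t)-Y(x,t)\ge A\ge r\min_{\overline B_r(x)}n_c[\overline a]>0.$$

(b) *If $\psi\in C^1$ and $Y(\cdot,t)-\psi$ has a local maximum at $x$, then $c\le\overline a(x)\sqrt{1+|\nabla\psi(x)|^2}$.*

*Proof.* (a) Given $\tau\in(0,1)$, take $k$ so large that $|Y_{a_k}-Y|(x,\cdot)\le\tau^2$ on $[0,t+2]$. Choose a ray $(c_k,\gamma_k)$ for $a_k$ which is optimal for $(x,t+\tau)$ up to $\tau^2$. Comparing its values with $Y$ at the times $t$ and $t+2\tau$ gives

$$\frac{Y(x,t+\tau)-Y(x,t)}\tau-3\tau\le c_k\le\frac{Y(x,t+2\tau)-Y(x,t+\tau)}\tau+3\tau .$$

Letting $\tau\to0$, we obtain a subsequence of rays with $c_k\to c$ whose values at time $t$ tend to $Y(x,t)$.

Since $\limsup_k\sup_{\overline B_r(x)}a_k\le\max_{\overline B_r(x)}\overline a<c$, these rays eventually start outside $\overline B_r(x)$. Let $z_k$ be the last point of $\gamma_k$ on $\partial B_r(x)$, and let $\hat\gamma_k$ be the piece after it. This piece lies in the closed ball and has length at least $r$. Removing it leaves a ray ending at $z_k$ whose value is larger by $\int_{\hat\gamma_k}n_{c_k}[a_k]$. In particular these integrals are bounded, and a further subsequence has the stated properties.

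(b) We may assume that $c>\overline a(x)$. Then (a) applies for small $r$ and gives $\psi(z)-\psi(x)\ge r\min_{\overline B_r(x)}n_c[\overline a]$. As $n_c[\overline a]$ is lower semicontinuous, $r\to0$ yields $|\nabla\psi(x)|\ge n_c[\overline a](x)$. □

### 2.3. Existence and uniqueness for the state equation

**Theorem 2.5.** *For every speed $a$, the functions $Y_{a_*}$ and $Y_{a^*}$ are the smallest and the largest viscosity solution of (1.1). Thus $a$ is admissible if and only if they agree on $\mathbb R^d\times[0,T]$, and then $y_a=Y_a$.*

*Proof.* Let $b$ be a speed with $a_*\le b\le a^*$. At a local maximum of $Y_b-\zeta$ we have $\zeta_t\le\partial_t^-Y_b\le\partial_t^+Y_b$. Lemma 2.4(b) for the constant sequence $b$, together with $b^*\le a^*$, shows that $Y_b$ is a subsolution.

By Lemma 2.2(c), all limits at $(x,t)$ of space-time gradients of $Y_b$ lie in the closed convex set $\{(p,q)\mid q\ge a_*(x)\sqrt{1+|p|^2}\}$. Hence $Y_b$ is a supersolution by (F2).

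Let $y$ be any solution. The Lipschitz speeds $a_k(x):=\sup_z(a(z)-k|x-z|)$ satisfy $a_k\ge a^*$ and $\overline a=a^*$. By (F1), $y\le Y_{a_k}$, and Lemma 2.3 gives $y\le Y_{a^*}$. The speeds $\inf_z(a(z)+k|x-z|)$ give $y\ge Y_{a_*}$ in the same way. □

Let $I_1,\dots,I_L\subset I$ be disjoint open convex polytopes whose closures cover $I$. These sets and their periodic translates are called *cells*. A speed is *piecewise constant* if it equals a constant $a_i$ on each $I_i$ and, at each interface point, lies between the smallest and the largest adjacent value. The following corollary is close to a result of Chen and Hu [5].

**Corollary 2.6.** *Piecewise constant speeds are admissible, and $y_a$ does not depend on the interface values.*

*Proof.* Let $(c,\gamma)$ be a ray for $a^*$ ending at $x$. There is a cell $Q_0$ with speed at least $c$ whose closure contains $\gamma(0)$. Let $u(z)$ be the infimum of $\int n_c[a_*]$ over paths from $Q_0$ to $z$. Then $u$ is Lipschitz and vanishes on $\overline Q_0$. On each cell $Q$, and hence on $\overline Q$, it has Lipschitz constant at most $n_c[a]|_Q$.

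Apart from countably many exceptions, a parameter $s$ is not an isolated point of any of the sets $\gamma^{-1}(\overline Q)$. Therefore $|(u\circ\gamma)'|\le n_c[a^*](\gamma)|\gamma'|$ almost everywhere. It follows that

$$Y_{a_*}(x,t)\ge ct-u(x)\ge ct-\int_\gamma n_c[a^*].$$

Thus $Y_{a_*}=Y_{a^*}$. Finally, $a^*$ is determined by $a_1,\dots,a_L$. □

## 3. Exact controllability

In sections 3.1 and 3.2, $f\in C^1(\mathbb R^d)$ is positive and periodic, and

$$\kappa:=\sqrt{1+|\nabla f|^2},\qquad\alpha:=\min\frac f{T\kappa},\qquad\beta:=\max\frac fT,\qquad G:=\frac\beta\alpha .$$

### 3.1. Construction of the control

Formally, an exact control satisfies $a\kappa=\partial_tY_a(\cdot,T)$. We replace the derivative by

$$D_\epsilon Y_a:=\frac{Y_a(\cdot,T+\epsilon)-Y_a(\cdot,T)}\epsilon$$

and add a term which corrects the deviation from the target.

**Lemma 3.1.** *For each $\epsilon>0$ there is a continuous speed $a$ with $f/(T\kappa)\le a\le f/T$ and*

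$$a=\min\Big\{\frac fT,\ \frac1\kappa\Big(D_\epsilon Y_a+\frac{f-Y_a(\cdot,T)}T\Big)\Big\}. \tag{3.1}$$

*It satisfies $Y_a(\cdot,T)\ge f$.*

*Proof.* The continuous periodic functions between $f/(T\kappa)$ and $f/T$ form a closed convex set. Convexity in time gives $D_\epsilon Y_a\ge Y_a(\cdot,T)/T$, so the right-hand side of (3.1) maps this set into itself. By Lemma 2.2(b) the map is continuous in the maximum norm and has equicontinuous range. Schauder's theorem provides a fixed point.

Suppose that $Y_a(\cdot,T)-f$ has a negative minimum at $x_0$. Then $Ta(x_0)\le Y_a(x_0,T)<f(x_0)$. The minimum in (3.1) is therefore attained by the second entry, and $a\kappa>D_\epsilon Y_a$ at $x_0$.

On the other hand, Lemma 2.2(c) gives $a\sqrt{1+|\nabla Y_a(\cdot,T)|^2}\le D_\epsilon Y_a$ at all points of differentiability. Since $a$ and $D_\epsilon Y_a$ are continuous, (F2) implies $a\kappa\le D_\epsilon Y_a$ at $x_0$, a contradiction. □

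Let $a_k$ be such speeds for a sequence $\epsilon_k\to0$. For $q>0$ let $P_q^k(x)$ be the supremum in (2.2) for $a_k$ and $t=T$, restricted to rays of level at most $q$. Then $0\le P^k_q\le Y_{a_k}(\cdot,T)$, and $P_q^k$ is periodic with Lipschitz constant at most $G$. After passing to a diagonal subsequence,

$$Y_{a_k}\to Y\ \text{ locally uniformly},\qquad P_q^k\to P_q\ \text{ uniformly for all rational }q>0 .$$

Let $\overline a,\underline a$ be the relaxed limits of this subsequence, and define

$$c^\pm:=\partial_t^\pm Y(\cdot,T),\qquad a^\pm:=\min\{f/T,\ c^\pm/\kappa\}.$$

Since $Y$ is convex in time, $c^+$ and $a^+$ are upper semicontinuous, while $c^-$ and $a^-$ are lower semicontinuous.

**Lemma 3.2.** *We have $Y(\cdot,T)=f$. Furthermore,*

$$f/T\le c^-\le c^+\le\beta,\qquad f/(T\kappa)\le a^-\le\underline a\le\overline a\le a^+\le f/T. \tag{3.2}$$

*Proof.* For $\epsilon_k\le s<T$, convexity gives

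$$\frac{Y_{a_k}(\cdot,T)-Y_{a_k}(\cdot,T-s)}s\le D_{\epsilon_k}Y_{a_k}\le\frac{Y_{a_k}(\cdot,T+s)-Y_{a_k}(\cdot,T)}s .$$

Letting $k\to\infty$ and then $s\to0$, we see that the relaxed limits of $D_{\epsilon_k}Y_{a_k}$ lie between $c^-$ and $c^+$. Hence (3.1) implies

$$\overline a\kappa\le c^++\frac{f-Y(\cdot,T)}T .$$

At a maximum point of $Y(\cdot,T)-f$, Lemma 2.4(b) gives $c^+\le\overline a\kappa$. The maximum is therefore nonpositive, and Lemma 3.1 shows that $Y(\cdot,T)=f$. The first chain in (3.2) now follows from Lemma 2.2(b), and the second from the first and (3.1). □

### 3.2. Admissibility of the control

It remains to show that $a^-$ and $a^+$ produce the same evolution. The idea is that, by (2.1), rays of low level gain height more slowly than $f$ when one moves uphill. They cease to be optimal, and so $c^\pm$ cannot decrease in that direction.

**Lemma 3.3.** (a) *If $q>0$ is rational and $P_q(x)<f(x)$, then $c^-(x)\ge q$.*

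(b) *Suppose that $c:=c^+(x)>f(x)/T$. For all small $r>0$ there is $z_r\in\partial B_r(x)$ such that $c^-(z_r)\ge c$,*

$$f(z_r)-f(x)\ge\big(|\nabla f(x)|-o(1)\big)r\quad\text{as }r\to0, \tag{3.3}$$

*and, for all rational $q\in(0,c)$,*

$$(f-P_q)(z_r)-(f-P_q)(x)\ge\Big(1-\frac qc\Big)\big(f(z_r)-f(x)\big). \tag{3.4}$$

*Proof.* (a) For $t<T$ close to $T$ and large $k$ we have $Y_{a_k}(x,t)>P_q^k(x)$. Values of rays are nondecreasing in time, so only levels above $q$ matter in the supremum defining $Y_{a_k}(x,t)$. Thus $Y_{a_k}(x,T)\ge Y_{a_k}(x,t)+q(T-t)$. Let $k\to\infty$ and then $t\to T$.

(b) Since $\overline a\le f/T$, Lemma 2.4(a) applies at $t=T$ for small $r$. It provides a point $z_r$ with $f(z_r)-f(x)\ge A>0$. From $\overline a(x)\le c/\kappa(x)$ we get $n_c[\overline a](x)\ge|\nabla f(x)|$, and (3.3) follows by lower semicontinuity.

Append $\hat\gamma_k$ to the rays of level at most $q$ which end at $z_k$. By (2.1), for large $k$,

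$$P_q^k(x)\ge P_q^k(z_k)-\frac q{c_k}\int_{\hat\gamma_k}n_{c_k}[a_k].$$

In the limit, $P_q(z_r)-P_q(x)\le\frac qcA\le\frac qc(f(z_r)-f(x))$, which is (3.4). As $P_q(x)\le f(x)$, we obtain $P_q(z_r)<f(z_r)$ for all rational $q\in(0,c)$. Part (a) gives $c^-(z_r)\ge c$. □

A viability argument turns this into a uniform cone condition. Put $\nu:=\nabla f/|\nabla f|$ wherever $\nabla f\ne0$.

**Lemma 3.4.** *For every $\delta>0$ there are $\theta,s_0>0$ such that*

$$c^-(x_0+sv)\ge c^+(x_0)-2\delta$$

*whenever $|\nabla f(x_0)|\ge\delta$, $|v-\nu(x_0)|\le\theta$, and $0<s\le s_0$.*

*Proof.* Let $\mu:=\delta^2/(4\beta)$ and $\theta:=\min\{1/2,\mu/(5G)\}$. Write $e:=\nu(x_0)$ and $c_0:=c^+(x_0)$, and consider the closed convex cone

$$C:=\{w\mid|w-(w\cdot e)e|\le\theta\,w\cdot e\}.$$

By the uniform continuity of $f$ and $\nabla f$ there is $s_0>0$, independent of $x_0$, such that on $B:=\overline B_{2s_0}(x_0)$

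$$|f-f(x_0)|\le\delta T,\qquad|\nabla f|\ge\delta/2,\qquad\nu\in\operatorname{int}C .$$

*Case 1.* $c_0\le f(x_0)/T+\delta$. Then $c^-\ge f/T\ge c_0-2\delta$ on $B$, which contains $x_0+sv$.

*Case 2.* $c_0>f(x_0)/T+\delta$. Then $c_0>f/T$ on $B$. Choose a positive rational $q\in[c_0-2\delta,c_0-\delta]$ and put $p(x):=(x-x_0)\cdot e$. The set

$$S:=\{x\in x_0+C\mid p(x)\le s,\ \ c^+(x)\ge c_0,\ \ (f-P_q)(x)\ge\mu\,p(x)\}$$

is compact, lies in $B$, and contains $x_0$. Let $x$ maximize $p$ over $S$. We claim that $p(x)=s$.

Suppose not, and take the points $z_r$ of Lemma 3.3(b) for $x$. By (3.3), $(z_r-x)/r\to\nu(x)$. For small $r$ we thus have $z_r-x\in C$, so that $z_r\in x_0+C$ and $p(x)<p(z_r)\le p(x)+r\le s$. Also $c^+(z_r)\ge c_0$. Finally, $1-q/c^+(x)\ge\delta/\beta$ and $f(z_r)-f(x)\ge\delta r/4$ for small $r$, so (3.4) gives

$$(f-P_q)(z_r)\ge\mu\,p(x)+\mu r\ge\mu\,p(z_r).$$

Hence $z_r\in S$, contradicting maximality.

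Consequently $p(x)=s$ and $|x-(x_0+sv)|\le2\theta s$. Since $f-P_q$ has Lipschitz constant at most $2G$,

$$(f-P_q)(x_0+sv)\ge\mu s-4G\theta s>0 .$$

Lemma 3.3(a) yields $c^-(x_0+sv)\ge q\ge c_0-2\delta$. □

This leads to our main result.

**Theorem 3.5.** *Let $d\ge1$, $T>0$, and let $f\in C^1(\mathbb R^d)$ be positive and periodic. There is an admissible upper semicontinuous speed $a$ such that*

$$y_a(\cdot,T)=f\qquad\text{and}\qquad\frac f{T\sqrt{1+|\nabla f|^2}}\le a\le\frac fT .$$

*Its points of discontinuity are contained in countably many Lipschitz hypersurfaces, and form an at most countable set if $d=1$.*

*Proof.* We take $a:=a^+$. Then $a^*=a^+$ and $a_*\ge a^-$, and Lemma 2.3 and (3.2) give $Y_{a^-}\le Y\le Y_{a^+}$. By Theorem 2.5 and Lemma 3.2, the first assertion follows once we show that

$$Y_{a^+}\le Y_{a^-}. \tag{3.5}$$

Fix $\delta\in(0,1)$ and let $\theta,s_0$ be as in Lemma 3.4. Mollifying $\nabla f/\max\{|\nabla f|,\delta\}$, we find a smooth periodic vector field $V$ with $|V-\nu|\le\theta$ on $\{|\nabla f|\ge\delta\}$. Put $\Phi_s(x):=x+sV(x)$. For all sufficiently small $s>0$,

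$$a^-\circ\Phi_s\ge a^+-(3+\beta)\delta\quad\text{in }\mathbb R^d .$$

Where $|\nabla f|\ge\delta$, this follows from Lemma 3.4 and the uniform continuity of $f$ and $1/\kappa$. Elsewhere $1/\kappa\ge1-\delta$, and (3.2) gives

$$a^-\circ\Phi_s\ge\frac f{T\kappa}-\delta\ge a^+-(1+\beta)\delta .$$

Thus $a^+\le\lambda\,a^-\circ\Phi_s$ with $\lambda:=1+(3+\beta)\delta/\alpha$.

If $(c,\gamma)$ is a ray for $a^+$ ending at $x$, then $(c,\Phi_s\circ\gamma)$ is a ray for $\lambda a^-$, and

$$Y_{\lambda a^-}(\Phi_s(x),t)\ge ct-\big(1+s\|DV\|_\infty\big)\int_\gamma n_c[a^+].$$

Letting $s\to0$ and taking the supremum over rays, we obtain $Y_{a^+}(x,t)\le Y_{a^-}(x,\lambda t)$. Now $\delta\to0$ proves (3.5).

The speed $a$ is continuous wherever $a^-=a^+$. By (3.2) this includes all critical points of $f$. Its discontinuities therefore lie in the union, over rational $q,\delta>0$, of the sets

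$$E:=\{|\nabla f|\ge\delta,\ \ c^-<q\le c^+-2\delta\}.$$

Split $E$ into countably many pieces of diameter at most $s_0$, on each of which $\nu$ is within $\theta/2$ of a fixed unit vector $e$. For distinct points $x_0,x$ of one piece we have $c^-(x)<c^+(x_0)-2\delta$. By Lemma 3.4, the direction of $x-x_0$ is not within $\theta/2$ of $e$, and by symmetry it is not within $\theta/2$ of $-e$. Each piece is thus contained in a Lipschitz graph over $e^\perp$, and has at most one point if $d=1$. □

### 3.3. Limits of exact controllability

**Proposition 3.6.** *Let $a$ be admissible and $f=y_a(\cdot,T)$.*

(a) *We have $\operatorname{ess\,inf}|\nabla f|=0$. In particular, the periodic extension of $2-|x_1|$ is not reachable.*

(b) *If $d=1$, $a$ is continuous, and $f\in C^1$, then $\sqrt{1+f'^2}\le\max f/\min f$. In particular, no continuous speed produces $2+\sin\pi x$.*

*Proof.* (a) Lemma 2.2, applied to $a_*$, gives $a_*\sqrt{1+|\nabla f|^2}\le\sup a_*$ almost everywhere. The claim follows because $\{a_*>\sup a_*-\eta\}$ is open and nonempty for every $\eta>0$.

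(b) In one dimension, (2.2) and periodicity give

$$f(x)=\max\{w_{c,\xi}(x)\mid|\xi-x|\le2,\ 0\le c\le a(\xi)\},\qquad w_{c,\xi}(x):=cT-\Big|\int_\xi^xn_c[a]\Big|.$$

Each $w_{c,\xi}$ lies below $f$, and it is $C^1$ because $n_c[a](\xi)=0$. A pair that is optimal for $x$ satisfies $c\ge f(x)/T\ge a(x)$ and $w_{c,\xi}'(x)=f'(x)$. Hence its level is $c=a(x)\sqrt{1+f'(x)^2}$.

Suppose that $Ta(x_0)<\min f$ for some $x_0$. Then every optimal pair has $\xi\neq x_0$ and $n_c[a](x_0)>0$. The points $x$ having an optimal pair with $\xi<x_0$, and those having one with $\xi>x_0$, form two nonempty closed sets covering $\mathbb R$. Some $x$ therefore has optimal pairs $(c,\xi_1)$ and $(c,\xi_2)$ with $\xi_1<x_0<\xi_2$, and

$$\Big|\int_{\xi_1}^xn_c[a]\Big|=\Big|\int_{\xi_2}^xn_c[a]\Big|=cT-f(x).$$

If $f'(x)=0$, then $cT=a(x)T\le f(x)$ and both integrals vanish. If $f'(x)\ne0$, then $\xi_1$ and $\xi_2$ lie on the same side of $x$. In both cases $\int_{\xi_1}^{\xi_2}n_c[a]=0$, which contradicts $n_c[a](x_0)>0$.

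Thus $\min f\le Ta\le\max f$, and Lemma 2.2(b) gives the bound. The example violates it since $\sqrt{1+\pi^2}>3$. □

## 4. Approximate controllability in the maximum norm

Fix a partition as in section 2.3. Let $h$ be the largest diameter of a cell and $\sigma$ the largest ratio of the diameter of a cell to its inradius. For $d=1$ we have $\sigma=2$. We denote by $K_\beta$ and $K_{\alpha,\beta}$ the piecewise constant speeds with values in $(0,\beta]$ and $[\alpha,\beta]$. By Corollary 2.6 we may assume that $a=a^*$.

Given such a speed, we write $u:=y_a(\cdot,T)$, and $m_Q$, $M_Q$ for the minimum and maximum of $u$ on the closure of a cell $Q$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Every continuous periodic $f$ satisfies $|f(x)-f(z)|\le\omega(|x-z|)$ for some modulus.

### 4.1. Error bounds

The first lemma controls the final state by its cellwise minima, with constants independent of the speed.

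**Lemma 4.1.** (a) *With $m(x,r):=\max\{m_Q\mid\operatorname{dist}(x,Q)\le r\}$ we have*
$$u(x)\le\int_0^\infty m(x,hs)\,e^{-s}\,ds .$$

(b) *For every cell $Q$ and $z\in Q$,*
$$M_Q-u(z)\ge(M_Q-m_Q)\,\frac{\operatorname{dist}(z,\partial Q)}{\operatorname{diam}Q}.$$

*Proof.* (a) Let $(c,\gamma)$ be a ray ending at $x$, parametrized by arc length on $[0,\ell]$, and put $w(s):=cT-\int_0^sn_c[a](\gamma)$. Let $Q(s)$ be a cell of largest speed among those whose closure contains $\gamma(s)$. Stop the ray at $\gamma(s)$ and prolong it along a segment to a minimum point of $u$ in $\overline{Q(s)}$. On this segment $a\ge a(\gamma(s))$, so $m_{Q(s)}\ge w(s)-h\,n_c[a](\gamma(s))$. Together with $u\ge Ta$ this gives

$$w(0)\le m_{Q(0)},\qquad w(s)+h\,w'(s)\le m_{Q(s)}\quad\text{for a.e. }s. \tag{4.1}$$

Since $m_{Q(s)}\le m(x,\ell-s)$, integration yields

$$w(\ell)\le e^{-\ell/h}m(x,\ell)+\int_0^{\ell/h}m(x,hs)e^{-s}\,ds .$$

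As $m(x,\cdot)$ is nondecreasing, (a) follows.

(b) Put $r:=\operatorname{dist}(z,\partial Q)$ and $D:=\operatorname{diam}Q$. Take a maximizing sequence of rays for $(z,T)$ with levels tending to $c$, and let $n:=n_c[a](z)$. Every point of $\overline Q$ is within distance $D-r$ of $z$, so prolongation gives $u(z)-m_Q\le n(D-r)$.

If $n>0$, the rays eventually start outside $Q$. Stopping them at their last point on $\partial Q$ gives $M_Q-u(z)\ge nr$, which is trivially true for $n=0$ as well. Combining the two inequalities, we get $r(M_Q-m_Q)\le D(M_Q-u(z))$. □

For mean values in one dimension, the last assertion of the next lemma is due to Deckelnick, Elliott, and Styles [10, section 3].

**Lemma 4.2.** *Let $F_i(a)$ denote either the minimum of $u$ on $\overline I_i$ or its mean value over $I_i$. Let $0<\alpha\le\beta$ and $0<b_i\le\beta T$ for $i=1,\dots,L$. There is $a\in K_{\alpha,\beta}$ with $F_i(a)\ge b_i$ for all $i$, and with equality whenever $a_i>\alpha$. If $\alpha$ is small enough, equality holds for all $i$.*

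*Proof.* Since $F_i(a)\ge Ta_i$, the continuous map with components $\max\{\alpha,\ a_i+(b_i-F_i(a))/T\}$ sends $[\alpha,\beta]^L$ into itself. Brouwer's theorem gives a fixed point, which has the first property.

Suppose that $a_i=\alpha<1$. Distinguishing rays of level at most $\sqrt\alpha$ from the others, which start outside $I_i$, we find

$$u(x)\le\max\big\{\sqrt\alpha\,T,\ \beta T-\operatorname{dist}(x,\partial I_i)\sqrt{1/\alpha-1}\big\},\qquad x\in I_i .$$

The mean value of the right-hand side tends to zero as $\alpha\to0$. For small $\alpha$ this contradicts $F_i(a)\ge b_i$, so that $a_i>\alpha$ for all $i$. □

**Theorem 4.3.** *Let $f$ be positive and periodic with modulus $\omega$, and let $\beta\ge\max f/T$.*

(a) *There is $a\in K_\beta$ with $\|y_a(\cdot,T)-f\|_{L^\infty}\le\omega(h)$.*

(b) *If $f$ has Lipschitz constant at most $\Lambda$, where $\Lambda>0$, and $0<\alpha T\sqrt{1+\Lambda^2}\le\min f$, then there is $a\in K_{\alpha,\beta}$ with $\|y_a(\cdot,T)-f\|_{L^\infty}\le\Lambda h$.*

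(c) *There is $a\in K_\beta$ such that $y_a(\cdot,T)$ and $f$ have the same mean value on each cell. Every such $a$ satisfies*
$$\|y_a(\cdot,T)-f\|_{L^\infty}\le4(d+1)\sigma\,\omega(h),\qquad\|y_a(\cdot,T)-f\|_{(H^1(I))'}\le C_d\,\sigma\,h\,\omega(h),$$
*where $C_d$ depends only on $d$.*

*Proof.* (a) By Lemma 4.2 we can arrange that $m_Q=\min_{\overline Q}f$ for all cells. Then $u\ge f-\omega(h)$ and $m(x,r)\le f(x)+\omega(r)$. Lemma 4.1(a) and Jensen's inequality give

$$u(x)-f(x)\le\int_0^\infty\omega(hs)e^{-s}\,ds\le\omega(h).$$

(b) Lemma 4.2 provides $a\in K_{\alpha,\beta}$ with $m_Q\ge\min_{\overline Q}f$, and with equality on cells of speed above $\alpha$. In particular $u\ge f-\Lambda h$.

For the upper bound it suffices to consider rays with $cT\ge\min f$, so that $c\ge\alpha\sqrt{1+\Lambda^2}$. In the notation of (4.1), put $g:=w-f\circ\gamma$. The speed of $Q(0)$ exceeds $\alpha$, so $g(0)\le0$. At almost every $s$ with $g(s)>\Lambda h$ there are two possibilities. If $Q(s)$ has speed $\alpha$, then $w'=-\sqrt{c^2/\alpha^2-1}\le-\Lambda$. Otherwise (4.1) gives $hw'\le-g<-\Lambda h$. In both cases $g'(s)\le0$. Hence $g\le\Lambda h$ along the whole ray, and $u\le f+\Lambda h$.

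(c) Existence follows from Lemma 4.2. Let $b_Q$ be the common mean value of $u$ and $f$ on $Q$. If $x\in\overline Q$ and $\operatorname{dist}(x,Q')\le r$, then

$$m_{Q'}\le b_{Q'}\le b_Q+\omega(r+2h). \tag{4.2}$$

Lemma 4.1(a) and Jensen's inequality give $M_Q-b_Q\le\omega(3h)\le3\omega(h)$.

The function $\operatorname{dist}(\cdot,\partial Q)$ is concave on $Q$. Comparison with a cone shows that its mean value is at least $1/(d+1)$ times the inradius. Averaging Lemma 4.1(b) over $Q$ therefore yields

$$M_Q-m_Q\le(d+1)\sigma\,(M_Q-b_Q)\le3(d+1)\sigma\,\omega(h).$$

Since $|f-b_Q|\le\omega(h)$ on $Q$, the first estimate follows.

On a convex domain of diameter at most $h$, Poincaré's inequality for functions of mean zero holds with constant $h/\pi$ [3]. As in [10], we subtract from a test function its mean value on each cell and obtain $\|u-f\|_{(H^1(I))'}\le\frac h\pi\|u-f\|_{L^2(I)}$. This gives the second estimate. □

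*Remark 4.4.* In [10] the target $f\in C^0(I)$ need not be periodic. Let $\omega$ be its modulus on $I$, and extend the numbers $b_Q$ periodically. For $Q\subset I$, (4.2) still holds when $r<r_Q:=\operatorname{dist}(Q,\partial I)$. Hence $M_Q-b_Q\le3\omega(h)+e^{-r_Q/h}\max f$. Since $r_Q\ge\operatorname{dist}(x,\partial I)-h$ for $x\in Q$, the proof of (c) gives

$$\|y_a(\cdot,T)-f\|_{(H^1(I))'}\le C_d\,\sigma\,h\,\big(\omega(h)+h^{1/2}\max f\big),$$

with a possibly larger $C_d$. Thus the left-hand side of (1.2) is $o(h)$ for every target covered there.

### 4.2. Optimality

**Proposition 4.5.** (a) *For every partition and every modulus $\omega$ there is a positive periodic $f$ with modulus $\omega$ such that $\|y_a(\cdot,T)-f\|_{L^\infty}\ge\frac12\omega(h/\sigma)$ for all speeds that are piecewise constant on this partition.*

(b) *If $d=1$ and the partition is uniform, there is a positive periodic $f$ with modulus $\omega$ such that $\|y_a(\cdot,T)-f\|_{(H^1(I))'}\ge h\,\omega(h)/35$ for all such speeds.*

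(c) *Let $0<f_0<f_1$ and $\Lambda>0$. Consider the periodic functions with values in $[f_0,f_1]$ and Lipschitz constant at most $\Lambda$. All of them are uniform limits of final states of admissible speeds with values in $[\alpha,\beta]$ if and only if*
$$\alpha T\sqrt{1+\Lambda^2}\le f_0\qquad\text{and}\qquad\beta T\ge f_1 .$$

*Proof.* Let $\varrho$ denote the distance to the union of the cell boundaries.

(a) Take $f:=1+\omega(\varrho)$. In a cell $Q$ of diameter $h$, this function equals $1$ on $\partial Q$ and reaches at least $1+\omega(h/\sigma)$ inside. By Lemma 4.1(b), the maximum of $u$ over $\overline Q$ is attained on $\partial Q$. The bound follows.

(b) Take $f:=1+\omega(h)\varrho/h$ and $\varphi(x):=\cos(2\pi(x+1)/h)$. For $c\le a(\xi)$, the function $cT-|\int_\xi^xn_c[a]|$ is affine on each cell. Hence $u$ is convex on each cell. Now $\varphi$ is the second derivative of $(h/2\pi)^2(1-\varphi)\ge0$, which vanishes together with its derivative at the nodes. Therefore $\int_Iu\varphi\ge0$. Direct calculation gives $\int_If\varphi=-2\omega(h)/\pi^2$ and $\|\varphi\|_{H^1(I)}\le7/h$, which proves (b).

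(c) Sufficiency follows from Theorem 4.3(b). The target $f\equiv f_1$ forces $\beta T\ge f_1$. For small $\eta>0$, let $f$ be a periodic sawtooth function of $x_1$ with slopes $\pm\Lambda$ and values in $[f_0,f_0+\eta]$. If $y_{a_k}(\cdot,T)\to f$ uniformly, Lemma 2.2(a) gives $\limsup_k\sup a_k\le(f_0+\eta)/T$. The Lipschitz bound of Lemma 2.2(b) then yields $\alpha T\sqrt{1+\Lambda^2}\le f_0+\eta$. Let $\eta\to0$. □

## 5. Conclusion

A flat periodic graph can be steered exactly to any positive periodic $C^1$ profile, in any dimension, by a time independent speed for which the viscosity solution is unique. The speed may have to be discontinuous even for an analytic target. With piecewise constant speeds, positive periodic continuous targets are reached up to $\omega(h)$ in the maximum norm, and up to $O(h\,\omega(h))$ in the $(H^1)'$-norm on shape regular partitions.

The proofs rely on the flatness of the initial graph, which underlies formula (2.2) and the convexity of the solution in time. We have not treated curved initial graphs, and we have not determined which Lipschitz profiles outside $C^1$ are exactly reachable.
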